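\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{Queueing Makes Edge Service Caching Easier to Learn:
Minimax Regret $T^{2/5}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan, Hou, Mai and Benmohamed obtained $O(\sqrt T)$ regret over $T$ time slots for fractional service caching at an edge server where requests queue and installations are costly. That rate is optimal for a cache without a queue. This paper asks whether the queue changes it. For $N$ services with a common forwarding latency, cache size $Z\le N/2$, installation cost $\beta\ge1$ and $T\ge\beta Z$, we show that the minimax regret is
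\[
\min\big\{(\beta ZT)^{1/2},\ (\beta^3Z^4T^2)^{1/5},\ (\beta^2Z^2NT)^{1/3}\big\}
\]
up to a factor $O(\log T)$. The optimal exponent for an unrestricted catalog is therefore $2/5$. The algorithm restarts gradient descent from anchor points chosen by exponential weights, and the lower bound holds already for an $M/M/1$ server. For a fixed cache size, a spread $\Delta$ in the forwarding latencies adds a term of order $\sqrt{\beta\Delta T}$ in the worst case.
\end{abstract}

\section{Introduction}

An edge server can spare its clients a trip to a remote data center, but only for the few services that it has installed, and only while its own processor is not congested. Fan \textit{et al.}~\cite{fan} capture both limits in one online problem. The server chooses a cache before it sees the arrivals, pays for each installation, and then divides the requests between its own queue and the data center. Their algorithm OCR, a form of projected gradient descent, has $O(\sqrt T)$ regret for fractional caches.

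This looks like the best possible rate. For caches with linear costs, Paschos \textit{et al.}~\cite{paschos} and Bhattacharjee \textit{et al.}~\cite{bhatt} prove $\Omega(\sqrt T)$ lower bounds, and Mukhopadhyay and Sinha~\cite{mukho} attain the same order with switching costs. These lower bounds do not cover a queue, however, and three effects compete once a queue is present. First, congestion makes the cost curved, which helps a learner. Second, exploiting curvature takes large corrections, and each correction is an installation. Third, a time slot supplies curvature in only one direction, while the catalog may be larger than the horizon.

Earlier work treats these effects only in part. Without movement costs, Online Newton Step has $O(N\log T)$ regret for exp-concave losses in dimension $N$~\cite{hak}, and curvature is also known to help in high-dimensional and nonparametric regression~\cite{gy,rs}. Foster and Simchowitz~\cite{fs} observe that Online Newton Step can move too much. The closest result is by Simchowitz~\cite{sim}, who shows that exp-concave learning with Euclidean movement costs has rate $T^{1/3}$ in fixed dimension, up to logarithms. That exponent is his. The upper bound uses Online Newton Step and grows polynomially with the dimension, so it does not improve on $\sqrt T$ for a large catalog.

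In this paper, we determine the minimax regret of the problem of~\cite{fan} in all of $N$, $Z$, $\beta$ and $T$, up to one logarithm, when the services share a forwarding latency. This is the case of a single remote data center, as in~\cite{fan2}. As $T$ grows, the regret passes through three regimes, with exponents $1/2$, $2/5$ and $1/3$. If the catalog is unrestricted, the middle regime never ends. We also find the minimax regret against the popularity benchmark of~\cite{fan}, and we show how unequal forwarding latencies restore the rate $\sqrt T$.

The algorithm has two stages. A fast stage runs OCR for a short block of slots, starting from an anchor point. A slow stage chooses the anchors. Its analysis perturbs the benchmark with Laplace noise, which removes the polynomial dependence on $N$. On its own this noise would cost too much. The key observation is that the fast stage gains enough on its anchor to pay for it.

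Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} develops the algorithm and its guarantees, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

\subsection{Service Caching and Processing}

We use the fractional model of~\cite{fan}. There are $N$ services, and the storage capacity $Z$ is a positive integer. Before slot $t$, the server chooses a cache $x_t$ in
\[
\X:=\{x\in[0,1]^N:\|x\|_1\le Z\}.
\]
It then observes the arrival rates $\lambda_t\in\mathbb R_+^N$, which are arbitrary subject to $\|\lambda_t\|_1\le W$. It processes a fraction $y_n\le x_{n,t}$ of the requests for service $n$ and forwards the rest.

A local request has latency $C(s)$ when the local load is $s$. We assume that $C$ is nonnegative, convex and twice continuously differentiable on $[0,\phi)$, where $\phi\le\infty$, that it tends to infinity at $\phi$ and is infinite beyond, and that $C'(0)>0$. The $M/M/1$ latency $C(s)=1/(\phi-s)$ used in~\cite{fan} is an example. A forwarded request for service $n$ has latency $d_n$, where
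\[
C(0)<d\le d_n\le d+\Delta\le\bar d .
\]
A common forwarding latency corresponds to $\Delta=0$.

\subsection{Cost and Problem Formulation}

Put $P(s):=sC(s)$. The latency cost under optimal routing is
\[
G_t(x):=\min_{0\le y\le x}\Big\{P(\lambda_t\cdot y)+\sum_n d_n\lambda_{n,t}(1-y_n)\Big\}.
\]
Let $x_0=0$ and $\|v\|_+:=\sum_n\max\{v_n,0\}$. The regret against a static cache $u\in\X$ is
\[
\Reg(u):=\sum_{t=1}^T\big(G_t(x_t)-G_t(u)+\beta\|x_t-x_{t-1}\|_+\big).
\]

Two benchmarks arise from~\cite{fan}. Regret is defined there against the \emph{popularity cache} $x^o$, which holds the $Z$ services with the largest $d_n\sum_t\lambda_{n,t}$. The analysis of OCR applies to the stronger benchmark of the best $u\in\X$. We study both:
\begin{align*}
\mathcal R^*&:=\inf\ \sup_{\lambda_1,\dots,\lambda_T}\ \max_{u\in\X}\ \E\,\Reg(u),\\
\mathcal R^o&:=\inf\ \sup_{\lambda_1,\dots,\lambda_T}\ \E\,\Reg(x^o).
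\end{align*}
The infima are over online policies, possibly randomized, that know the system parameters and $T$.

We choose the unit of cost so that $\beta\ge1$, and we assume $T\ge\max\{2,\beta Z\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $C$, $W$, $d$ and $\bar d$. Define
\begin{align*}
R^*&:=\min\{(\beta ZT)^{\frac12},\,(\beta^3Z^4T^2)^{\frac15},\,(\beta^2Z^2NT)^{\frac13}\},\\
R^o&:=\min\{(\beta ZT)^{\frac12},\,(\beta^2Z^3T)^{\frac13}\}.
\end{align*}
Both are at least $\beta Z$. The middle term of $R^*$ is the smallest when $\beta Z^3\le T\le\beta N^5/Z^2$. Our goal is to show that, for $\Delta=0$ and $N\ge2Z$, these expressions equal $\mathcal R^*$ and $\mathcal R^o$ up to a factor $O(\log T)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give the two directions.

\section{Online Algorithm}\label{sec:alg}

\subsection{Optimal Routing}

We first isolate the curvature that the queue provides. The marginal latency $J:=P'$ satisfies $J'\ge2C'(0)$. Define $s^*$ by $J(s^*)=d$, let $H:=\max_{[0,s^*]}J'$, and put
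\[
h(s):=-\int_0^s\max\{d-J(v),0\}\,dv .
\]
Then $h$ is convex, $|h'|\le d$, and $h'$ is $H$-Lipschitz.

\begin{theorem}\label{thm:routing}
We have
\[
G_t(x)=G_t(0)+h(\lambda_t\cdot x)+r_t(x),
\]
where $r_t$ is convex and has at each point a subgradient with $\|\nabla r_t\|_1\le\Delta W$. If $\Delta=0$, then $r_t=0$. Moreover, there is a constant $\alpha\in(0,1/12]$ such that, for all $s,s'\in[0,W]$,
\begin{equation}\label{eq:curv}
h(s)-h(s')\le h'(s)(s-s')-\alpha\big(h'(s)(s-s')\big)^2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
As in the routing algorithm of~\cite{fan}, arrange the cached traffic $\lambda_{n,t}x_n$ in decreasing order of $d_n$. Let $D(s)$ be the forwarding latency at position $s$ in this order, and let $D(s)=0$ for $s\ge\lambda_t\cdot x$. The largest saving at a feasible local load $S$ is $\int_0^S(D-J)$. Since $D-J$ is decreasing, $G_t(0)-G_t(x)$ is the area of $\{(s,v):J(s)<v<D(s)\}$. Let $\ell(v)$ be the length of $\{s\ge0:J(s)<v\}$. Slicing at height $v$ gives
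\begin{equation}\label{eq:slice}
G_t(0)-G_t(x)=\int_0^{\bar d}\!\min\Big\{\ell(v),\!\sum_{n:d_n>v}\!\lambda_{n,t}x_n\Big\}dv .
\end{equation}
The heights below $d$ contribute $-h(\lambda_t\cdot x)$. Define $-r_t(x)$ as the contribution of the heights in $[d,d+\Delta]$. Each slice is concave in $x$, with a supergradient of $\ell_1$ norm at most $W$. This proves the claims about $r_t$.

If $s\ge s^*$, then $s$ minimizes $h$ and \eqref{eq:curv} holds. Otherwise let $s'':=\min\{s',s^*\}$. The gap between $h$ and its tangent at $s$ grows with the distance from $s$, and $h''\ge2C'(0)$ on $[0,s^*)$. Hence
\[
h(s')-h(s)-h'(s)(s'-s)\ge C'(0)(s''-s)^2 .
\]
If $s'\le s^*$, then $|h'(s)(s-s')|\le d|s''-s|$. If $s'>s^*$, then $|h'(s)|\le H(s^*-s)$, so $|h'(s)(s-s')|\le HW|s''-s|$. Thus any $\alpha\le C'(0)/\max\{d,HW\}^2$ works.
\end{IEEEproof}

For the rest of this section we take $W=1$ and $\bar d\le1$. To arrange this, rescale the unit of traffic and divide all latencies by a constant, leaving $\beta$ unchanged. Upper bounds change only by constant factors.

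\subsection{Service Caching Within a Block}

Time is divided into blocks of $L$ slots. Algorithm~\ref{alg:fast} handles one block, whose slots we number $1,\dots,L$. It applies the lazy gradient step of OCR to the curved part of the cost, starting from an anchor $z\in\X$. Here $\Pi$ is the Euclidean projection onto $\X$.

\begin{algorithm}
\caption{\texttt{FastStage}}\label{alg:fast}
\begin{algorithmic}[1]
\REQUIRE anchor $z$, step size $\eta$, block length $L$
\STATE $x_1\leftarrow z$
\FOR{$t=1,\dots,L$}
\STATE Cache $x_t$, observe $\lambda_t$, and route optimally.
\STATE $g_t\leftarrow h'(\lambda_t\cdot x_t)\lambda_t$
\STATE $x_{t+1}\leftarrow\Pi\big(z-\eta(g_1+\dots+g_t)\big)$
\ENDFOR
\ENSURE $p\leftarrow(z-x_{L+1})/\eta$, \ $k\leftarrow\sum_{t=1}^L\nabla r_t(z)$
\end{algorithmic}
\end{algorithm}

The vector $p$ is the gradient mapping~\cite{nesterov} of the block. Reporting it in place of $\sum_tg_t$ produces the negative term $-\frac\eta4\|p\|_2^2$ below, even when the anchor lies on the boundary of $\X$.

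\begin{theorem}\label{thm:fast}
Algorithm~\ref{alg:fast} satisfies $\|x_{t+1}-x_t\|_1\le2\eta$, $\|p\|_1\le2L$ and $\|k\|_1\le\Delta L$. For $u\in\X$, put $Q:=p\cdot(z-u)$ and
\[
S(u):=Q-\frac\alpha LQ^2-\frac\eta4\|p\|_2^2+k\cdot(z-u).
\]
Then $\sum_{t=1}^L\big(G_t(x_t)-G_t(u)\big)\le S(u)+\eta L(1+2\Delta L)$.
\end{theorem}

\begin{IEEEproof}
First we show that $\Pi$ is $2$-Lipschitz in $\ell_1$. Write $[\cdot]_0^1$ for clipping to $[0,1]$. Then $\Pi(v)_n=[v_n-\tau]_0^1$, where $\tau\ge0$ is the least value for which the coordinates sum to at most $Z$. Raise one coordinate of $v$ by $a>0$. The threshold $\tau$ cannot fall, so that coordinate of $\Pi(v)$ rises by at most $a$, and no other coordinate rises. The total mass $\min\{Z,\sum_n[v_n]_0^1\}$ cannot fall either. So $\Pi(v)$ changes by at most $2a$ in $\ell_1$. Changing one coordinate at a time proves the Lipschitz bound. Since $\|g_t\|_1\le1$, the first two estimates follow. The third follows from Theorem~\ref{thm:routing}.

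Next, let
\[
F(g):=\min_{x\in\X}\Big\{g\cdot x+\frac1{2\eta}\|x-z\|_2^2\Big\}.
\]
Its gradient is $\Pi(z-\eta g)$, which is $\eta$-Lipschitz in $\ell_2$. Adding $g_t$ to $g_1+\dots+g_{t-1}$ therefore changes $F$ by at least $g_t\cdot x_t-\eta/2$. With $\bar g:=\sum_tg_t$ and $F(0)=0$, this gives
\begin{equation}\label{eq:ftrl}
\sum_tg_t\cdot x_t\le F(\bar g)+\eta L/2 .
\end{equation}
Let $y:=x_{L+1}=z-\eta p$, so that $F(\bar g)=\bar g\cdot y+\frac\eta2\|p\|_2^2$. The optimality condition for the projection is $(p-\bar g)\cdot(u-y)\le0$. Hence
\[
\bar g\cdot(y-u)\le p\cdot(y-u)=Q-\eta\|p\|_2^2 .
\]
For $A:=\sum_tg_t\cdot(x_t-u)$, we conclude that
\begin{equation}\label{eq:AQ}
A-Q\le-\tfrac\eta2\|p\|_2^2+\tfrac{\eta L}2 .
\end{equation}

Now let $f(a):=a-\alpha a^2/L$. By \eqref{eq:curv} and the Cauchy--Schwarz inequality,
\[
\sum_t\big(h(\lambda_t\cdot x_t)-h(\lambda_t\cdot u)\big)\le f(A).
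\]
Both $A$ and $Q$ lie in $[-2L,2L]$, where $2/3\le f'\le4/3$. The mean value theorem and \eqref{eq:AQ} give
\[
f(A)\le f(Q)-\tfrac\eta4\|p\|_2^2+\eta L .
\]
Finally, $r_t(x_t)-r_t(z)\le2\Delta\eta L$ and $r_t(z)-r_t(u)\le\nabla r_t(z)\cdot(z-u)$. Summing these over the block completes the proof.
\end{IEEEproof}

\subsection{Online Choice of Anchors}

The slow stage keeps a measure $\pi_b$ on the cube $[-2,2]^N$ and updates it multiplicatively, as in Prod~\cite{prod}. The anchor is the mean of an exponential tilt of $\pi_b$. This follows exponential weights with a constrained mean~\cite{faces}. To keep the anchors close together, we add an entropy penalty on the mean.

For $\gamma>0$, let
\[
\psi(x):=\gamma\sum_nx_n\ln x_n,\qquad
\Psi(v):=\max_{x\in\X}\{v\cdot x-\psi(x)\}.
\]
On $\X$ we have $-\gamma Z\ln(eN)\le\psi\le0$. Also $\sum_na_n^2/x_n\ge\|a\|_1^2/Z$, so $\psi$ is $(\gamma/Z)$-strongly convex in $\ell_1$. By the usual duality~\cite{sss}, $\nabla\Psi(v)$ is the maximizer, it is $(Z/\gamma)$-Lipschitz from $\ell_\infty$ to $\ell_1$, and the Bregman divergence of $\Psi$ satisfies
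\begin{align}
\frac{\gamma}{2Z}\|\nabla\Psi(v)-\nabla\Psi(v')\|_1^2&\le D_\Psi(v,v')\nonumber\\
&\le\frac{Z}{2\gamma}\|v-v'\|_\infty^2 .\label{eq:breg}
\end{align}

Let $z_b,p_b,k_b,S_b$ refer to block $b$. Put $\mu:=\alpha/L$ and $K_b:=\sum_{j<b}k_j$, and define
\begin{align*}
U_b(\theta):={}&\frac1\mu\ln\int e^{\mu\theta\cdot\xi}\,\pi_b(d\xi)\\
&+\Psi(-\theta-K_b)+\sum_{j<b}k_j\cdot z_j .
\end{align*}
Algorithm~\ref{alg:slow} is the complete policy. We pad the last block with empty slots, which cannot lower the regret.

\begin{algorithm}
\caption{Anchored OCR}\label{alg:slow}
\begin{algorithmic}[1]
\REQUIRE $L,\eta,\gamma$, and a probability measure $\pi_1$ whose support is $[-2,2]^N$
\FOR{$b=1,\dots,B:=\lceil T/L\rceil$}
\STATE $\theta_b\leftarrow\arg\min_{\theta\in\mathbb R^N}U_b(\theta)$
\STATE $z_b\leftarrow\nabla\Psi(-\theta_b-K_b)$
\STATE $p_b,k_b\leftarrow\texttt{FastStage}(z_b,\eta,L)$
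\STATE $\pi_{b+1}(d\xi)\leftarrow\big(1+\mu\,p_b\cdot(z_b-\xi)\big)\pi_b(d\xi)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $|\mu\,p_b\cdot(z_b-\xi)|\le6\alpha\le1/2$, every $\pi_b$ is a positive measure with full support on the cube. Together with $\Psi\ge0$, this makes the differentiable convex function $U_b$ coercive. So $\theta_b$ exists, and $z_b\in\X$ by construction.

\begin{theorem}\label{thm:master}
Suppose that $1\le L\le T$ and $\Delta L\le\beta$. Let $u\in\X$, and let $\rho$ be any probability measure on the cube with mean $u$ and covariance matrix at most $2\eta L\,I$. Then Algorithm~\ref{alg:slow} satisfies
\begin{align}
\Reg(u)\le{}&\frac L\alpha\KL(\rho\|\pi_1)+\gamma Z\ln(eN)+\frac{4\beta^2ZT}{\gamma L}\nonumber\\
&+(2+12\beta)\eta T+\beta Z .\label{eq:master}
\end{align}
This holds for every $\beta\ge0$.
\end{theorem}

\begin{IEEEproof}
Let $V_b:=\min U_b$, and define $\theta_{B+1}$ and $z_{B+1}$ as in the algorithm. We first bound the growth of $V_b$.

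The equation $\nabla U_b(\theta_b)=0$ says that the probability measure proportional to $e^{\mu\theta_b\cdot\xi}\pi_b(d\xi)$ has mean $z_b$. The update in line~5 therefore leaves the integral in $U_b(\theta_b)$ unchanged. By \eqref{eq:breg} and $\|k_b\|_\infty\le\beta$,
\begin{align*}
U_{b+1}(\theta_b)-V_b&=D_\Psi(-\theta_b-K_{b+1},-\theta_b-K_b)\\
&\le\beta^2Z/(2\gamma).
\end{align*}
Let $z_b':=\nabla\Psi(-\theta_b-K_{b+1})$, so that $\|z_b'-z_b\|_1\le\beta Z/\gamma$. Because $\nabla U_{b+1}(\theta_{b+1})=0$, the difference $U_{b+1}(\theta_b)-V_{b+1}$ is a Bregman divergence of $U_{b+1}$. It is at least the divergence of the $\Psi$ term alone. Hence
\begin{align*}
U_{b+1}(\theta_b)-V_{b+1}&\ge\frac\gamma{2Z}\|z_b'-z_{b+1}\|_1^2\\
&\ge\beta\|z_b'-z_{b+1}\|_1-\frac{\beta^2Z}{2\gamma}.
\end{align*}
These three estimates give
\[
V_{b+1}-V_b+\beta\|z_{b+1}-z_b\|_1\le2\beta^2Z/\gamma .
\]
Since $V_1\le U_1(0)=\Psi(0)\le\gamma Z\ln(eN)$, summation yields
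\begin{align}
V_{B+1}+\beta\sum_b\|z_{b+1}-z_b\|_1&\nonumber\\
\le\gamma Z\ln(eN)&+2B\beta^2Z/\gamma .\label{eq:Vup}
\end{align}

Second, we bound $V_{B+1}$ from below. Write $Q_b:=p_b\cdot(z_b-u)$. We use $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, together with the mean and covariance of $\rho$, to get
\begin{align*}
\frac1\mu\E_\rho\ln\big(1+\mu\,p_b\cdot(z_b-\xi)\big)\qquad\qquad&\\
\ge Q_b-\frac\alpha LQ_b^2-2\alpha\eta\|p_b\|_2^2&.
\end{align*}
The last term is the cost of the noise in $\rho$. Since $2\alpha\le1/4$, the negative term of Theorem~\ref{thm:fast} covers it, and the right side is at least $S_b(u)-k_b\cdot(z_b-u)$. By the variational inequality $\ln\int e^wd\pi_1\ge\E_\rho w-\KL(\rho\|\pi_1)$, the first term of $U_{B+1}(\theta)$ is at least
\[
\theta\cdot u+\sum_b\big(S_b(u)-k_b\cdot(z_b-u)\big)-\frac1\mu\KL(\rho\|\pi_1).
\]
The second term is at least $-(\theta+K_{B+1})\cdot u$, because $\psi(u)\le0$. Adding the third term and minimizing over $\theta$ gives
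\begin{equation}\label{eq:Vlow}
V_{B+1}\ge\sum_bS_b(u)-\frac L\alpha\KL(\rho\|\pi_1).
\end{equation}

Finally, the first cache costs at most $\beta Z$ to install. From anchor $z_b$ to anchor $z_{b+1}$, the cache travels at most $4\eta L+\|z_{b+1}-z_b\|_1$ in $\ell_1$. By Theorem~\ref{thm:fast},
\begin{align*}
\Reg(u)\le{}&\sum_b\big(S_b(u)+\beta\|z_{b+1}-z_b\|_1\big)\\
&+(1+6\beta)\eta LB+\beta Z .
\end{align*}
Now apply \eqref{eq:Vup}, \eqref{eq:Vlow} and $B\le2T/L$.
\end{IEEEproof}

\subsection{Performance Analysis}

It remains to choose the prior and the parameters. Taking $\rho$ to be a translate of the prior is a standard device in Bayesian and sparse regret bounds~\cite{kn,ger}.

\begin{theorem}\label{thm:upper}
Deterministic policies achieve $\mathcal R^o\le\mathcal R^*=O(\sqrt{\beta ZT})$, as well as
\begin{align*}
\mathcal R^*&=O\big((R^*+Z\sqrt{\beta\Delta T})\log T\big),\\
\mathcal R^o&=O\big((R^o+Z\sqrt{\beta\Delta T})\log T\big).
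\end{align*}
\end{theorem}

\begin{IEEEproof}
\emph{The square-root bound.} Run OCR, that is, one block of length $T$ with $z=0$ and with $g_t$ a subgradient of $G_t$ at $x_t$. Again $\|g_t\|_1\le1$. By \eqref{eq:ftrl} and the Lipschitz bound on $\Pi$, the regret is at most $Z/(2\eta)+\eta T/2+2\beta\eta T$. Take $\eta=\sqrt{Z/(\beta T)}$.

\emph{Reduction to at most $T$ services.} Suppose that $N>T$. Admit a service at the end of the first slot in which its cumulative arrivals reach $1$. At most $T$ services are ever admitted. Run the policy on $T$ virtual coordinates, and assign an unused coordinate to each service on admission. A coordinate sees no arrivals before it is assigned. The real cache copies the assigned coordinates and is zero elsewhere.

By \eqref{eq:slice}, the real and virtual caches save the same latency. Each real coordinate follows a virtual path with an initial segment replaced by zeros, so its installation cost is no larger. A service has fewer than $2$ units of arrivals while it is not admitted. By \eqref{eq:slice} again, ignoring these arrivals lowers the savings of any static cache by at most $2Z$. An integer benchmark stays integer. So, at an additive cost of $2Z$, the policy may work in dimension $M:=\min\{N,T\}$.

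\emph{Parameters.} Let $R$ be the larger of $Z\sqrt{\beta\Delta T}$ and the target rate, $R^*$ or $R^o$. If $R\ge\sqrt{\beta ZT}$, then OCR suffices. Otherwise set
\[
\gamma=\frac RZ,\qquad\eta=\frac R{\beta T},\qquad L=\Big\lfloor\frac{\beta^2Z^2T}{R^2}\Big\rfloor .
\]
From $\beta Z\le R\le\sqrt{\beta ZT}$ we get $1\le L\le T$. From $R\ge Z\sqrt{\beta\Delta T}$ we get $\Delta L\le\beta$. Every term of \eqref{eq:master} except the first is now $O(R\log T)$. It remains to make $L\cdot\KL(\rho\|\pi_1)=O(R\log T)$. For the target $R^*$, Case~1 or Case~2 applies. For the target $R^o$, Case~3 applies.

\emph{Case 1: $R^5\ge\beta^3Z^4T^2$.} Let $\kappa:=(\eta L)^{-1/2}+\ln M$. Give $\pi_1$ a density proportional to $e^{-\kappa\|\xi\|_1}$ on $[-2,2]^M$. Give $\rho$ a density proportional to $e^{-\kappa\|\xi-u\|_1}$ on $u+[-1,1]^M$. Under $\rho$ the coordinates are independent, with variance at most $2/\kappa^2\le2\eta L$. Comparing the two densities pointwise,
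\[
\KL(\rho\|\pi_1)\le\kappa\|u\|_1+M\ln(1+e^{-\kappa})\le\kappa Z+1 .
\]
Thus $L\cdot\KL\le Z\sqrt{L/\eta}+LZ\ln(eM)$. The first term satisfies
\[
Z\sqrt{L/\eta}\le\big(\beta^3Z^4T^2/R^3\big)^{1/2}\le R .
\]
For the second, divide the case hypothesis by $R^2\le\beta ZT$. This gives $R^3\ge\beta^2Z^3T$, and so $LZ\le R$.

\emph{Case 2: $R^3\ge\beta^2Z^2NT$.} Let $\pi_1$ be uniform on the cube, and let $\rho$ be uniform on $u+[-1/T,1/T]^M$. The covariance condition holds because $\eta\ge1/T$. Here $\KL=M\ln(2T)$ and $LM\le R$.

\emph{Case 3: $u$ is integer and $R^3\ge\beta^2Z^3T$.} Let $\pi_1$ be the equal mixture of the uniform measures on the cube and on the integer points of $\X$. Let $\rho$ be the point mass at $u$. Here $\KL\le\ln2+Z\ln(M+1)$ and $LZ\le R$.
\end{IEEEproof}

Two further consequences are worth recording. First, let $\beta=\Delta=0$, and take $L=1$, $\gamma=1/T$, $\eta=(Z/T)^{2/3}$ and the prior of Case~1. Then \eqref{eq:master} gives regret $O((Z^2T)^{1/3}+Z\log T)$ for every $N$. With the lower bound below, this shows that installation costs raise the exponent for large catalogs, which they do not do in linear caching~\cite{mukho}.

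Second, for $\Delta=0$ the proofs of Theorems~\ref{thm:fast} and~\ref{thm:master} use only $\|g_t\|_1\le1$ and the curvature inequality \eqref{eq:curv}. Exp-concave losses with bounded gradients satisfy the same inequality~\cite[Lemma~3]{hak}. The bound $O(R^*\log(NT))$ therefore holds for all losses on $\X$ with a fixed exp-concavity constant and $\ell_1$-bounded gradients.

Finally, we comment on complexity. The fast stage needs one projection per slot, like OCR. The slow stage solves one convex problem per block. Its objective involves a log-concave integral in Cases~1 and~2, and also a sum over integer caches in Case~3. This is much more expensive than OCR, and our theorems assume that the step is solved exactly.

\section{Lower Bounds for Service Caching}\label{sec:lower}

\subsection{Randomized Arrivals}

We return to the original units. As is usual with switching costs~\cite{gvw}, we hold random arrivals fixed over blocks that are too short to repay an installation. We also keep the individual rates small so that curvature is weak, in the spirit of~\cite{sim}.

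Given $L\le T$, let $B$ be the largest odd integer with $BL\le T$. Then $B\ge T/(3L)$. We use $B$ blocks of $L$ slots and leave the remaining slots empty. There are $m$ disjoint groups of services. In block $b$, an independent uniform sign $\varepsilon_{b,i}$ selects which half of group $i$ is requested. Let $A_b$ be the set of requested services, and put
\[
\sigma_i:=\operatorname{sign}\sum_b\varepsilon_{b,i},\qquad
Y_b:=\frac1m\sum_i\varepsilon_{b,i}\sigma_i .
\]
By symmetry, $\E Y_b=\frac1B\E|\sum_j\varepsilon_{j,1}|$. Khintchine's inequality and the independence of the groups give
\begin{equation}\label{eq:Y}
\frac1{\sqrt{3B}}\le\E Y_b\le\frac1{\sqrt B},\qquad
\E Y_b^2\le\frac1m+\frac1B .
\end{equation}

Suppose that there are deterministic numbers $c$ and $\omega\ge0$ such that, for every block $b$, every slot $t$ in it and all $x\in\X$,
\begin{equation}\label{eq:lin}
G_t(x)\ge c-\omega\sum_{n\in A_b}x_n,\qquad(L-1)\omega\le\beta .
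\end{equation}
Then every online policy has expected total cost at least
\begin{equation}\label{eq:cost}
BL\,(c-\omega Z/2).
\end{equation}
Indeed, the first cache of block $b$ is independent of $A_b$, so its expected mass on $A_b$ is at most $Z/2$. If the policy installs a total mass $I$ later in the block, it lowers the sum of the linear bounds over that block by at most $(L-1)\omega I$, and it pays $\beta I$.

The arrivals do not depend on the policy. A lower bound on the expected regret thus implies the same bound for some fixed arrival sequence.

\subsection{Performance Analysis}

\begin{theorem}\label{thm:lower}
If $\Delta=0$ and $N\ge2Z$, then $\mathcal R^*=\Omega(R^*)$ and $\mathcal R^o=\Omega(R^o)$.
\end{theorem}

\begin{IEEEproof}
Define the positive constants
\[
q_0:=d-J(s^*/2),\quad w:=\min\Big\{\frac W2,\frac{s^*}2,\frac1{2d},\frac{q_0}{4H}\Big\}.
\]
Fix an integer $m$ with $Z\le m\le\min\{N/2,T/\beta\}$, and let
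\[
\delta:=\min\Big\{\frac1m,\Big(\frac{\beta m^2}{Z^2T}\Big)^{1/3}\Big\},\qquad L:=\lceil\beta/\delta\rceil .
\]
Since $\delta\ge\beta/T$, we have $L\le T$. Each group is a pair of services, and the selected member has rate $2w\delta$. The total rate is $2w\delta m\le W$.

First consider the online policy. Put $s_0:=w\delta Z\le w$ and $q:=-h'(s_0)\in[q_0,d]$. The tangent to $h$ at $s_0$ gives \eqref{eq:lin} with
\[
\omega=2qw\delta\le\delta,\qquad c=G_t(0)+h(s_0)+qs_0,
\]
where $G_t(0)=2dw\delta m$. Since $\omega Z/2=qs_0$, the bound \eqref{eq:cost} equals $BL(G_t(0)+h(s_0))$.

Next, let $u$ place mass $Z/m$ on the member of each pair that is requested more often. Then $u\in\X$, and $\lambda_t\cdot u=s_0(1+Y_b)$ in block $b$. Because $h'$ is $H$-Lipschitz,
\[
h(\lambda_t\cdot u)\le h(s_0)-qs_0Y_b+\tfrac H2s_0^2Y_b^2 .
\]
By \eqref{eq:Y},
\[
\E\,\Reg(u)\ge BLs_0\Big[\frac{q_0}{\sqrt{3B}}-\frac H2\Big(\frac{s_0}m+\frac{s_0}B\Big)\Big].
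\]
We have $s_0/B\le w/\sqrt B$. Also $B\le T\delta/\beta$, so
\[
(s_0/m)^2B\le w^2\delta^3Z^2T/(\beta m^2)\le w^2 .
\]
The bracket is thus at least $(q_0/\sqrt3-Hw)/\sqrt B\ge q_0/(4\sqrt B)$. Since $L\sqrt B\ge\sqrt{LT/3}$, we obtain
\begin{align}
\E\,\Reg(u)&=\Omega\big(Z\sqrt{\beta\delta T}\big)\nonumber\\
&=\Omega\Big(\min\big\{Z\sqrt{\beta T/m},\,(\beta^2Z^2mT)^{1/3}\big\}\Big).\label{eq:lowm}
\end{align}

It remains to choose $m$. For $m=Z$, the cache $u$ is exactly $x^o$, because $B$ is odd, and \eqref{eq:lowm} is $\Omega(R^o)$. This proves the claim for $\mathcal R^o$.

The two terms in \eqref{eq:lowm} are equal at $m^*:=(Z^2T/\beta)^{1/5}$, where their value is $(\beta^3Z^4T^2)^{1/5}$. Note that $m^*\le T/\beta$. If $m^*\le Z$, then $R^o=\sqrt{\beta ZT}\ge R^*$, and $m=Z$ suffices. Otherwise take $m=\lfloor\min\{m^*,N/2\}\rfloor$. The second term in \eqref{eq:lowm} is then the smaller one, and it is $\Omega(R^*)$.
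\end{IEEEproof}

The construction explains the exponent $2/5$. Using more pairs increases the regret, but the limit on the total arrival rate forces $\delta\le1/m$. For fixed $Z$ and $\beta$, the two effects balance at about $T^{1/5}$ pairs.

With two different forwarding latencies, the benchmark can exchange cheap traffic for expensive traffic while keeping the load constant. The queue then provides no curvature in that direction.

\begin{theorem}\label{thm:spread}
Suppose that $W\ge4s^*$ and $0<\Delta\le(d-C(0))/2$. Let $N\ge4Z$ be even, with half of the services at latency $d$ and half at latency $d+\Delta$. Then
\[
\mathcal R^*=\Omega\big(R^*+\sqrt{\beta\Delta ZT}\big).
\]
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:lower}, applied to the services at latency $d$, gives $\Omega(R^*)$. For the second term, define $s_0$ by $J(s_0)=d-\Delta$. Then $s_0\le s^*$. Since $J(s_0)\ge(d+C(0))/2$, we also have $s_0=\Omega(1)$. Put
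\[
\delta:=\frac{4s_0}{3Z},\qquad\omega:=2\Delta\delta,\qquad L:=\lceil\beta/\omega\rceil .
\]
If $L>T$, then $\Delta T=O(\beta Z)$. In that case $\sqrt{\beta\Delta ZT}=O(\beta Z)=O(R^*)$, and we are done.

Otherwise use $m=Z$ groups. Group $i$ has two services $a_i^{\pm1}$ at latency $d+\Delta$ and two services $e_i^{\pm1}$ at latency $d$. Under sign $\varepsilon$, service $a_i^\varepsilon$ has rate $\delta$ and service $e_i^\varepsilon$ has rate $2\delta$. The total rate is $4s_0\le W$. Every requested service satisfies $(d_n-J(s_0))\lambda_{n,t}=\omega$. Replacing $P$ by its tangent at $s_0$ therefore gives \eqref{eq:lin} with
\[
c=G_t(0)+P(s_0)-J(s_0)s_0 .
\]
Equality holds whenever $\lambda_t\cdot x=s_0$, as the routing $y=x$ shows.

Let $u$ place mass $\frac14+\frac14\varepsilon\sigma_i$ on $a_i^\varepsilon$ and mass $\frac14-\frac18\varepsilon\sigma_i$ on $e_i^\varepsilon$. Each group has mass $1$ and contributes load $3\delta/4$ under either sign. So $u\in\X$, and $\lambda_t\cdot u=s_0$ in every block. The mass of $u$ on $A_b$ is $Z/2+ZY_b/8$. By \eqref{eq:Y} and \eqref{eq:cost},
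\[
\E\,\Reg(u)\ge\frac{\omega ZL\sqrt B}{8\sqrt3}=\Omega\big(Z\sqrt{\beta\omega T}\big),
\]
which is $\Omega(\sqrt{\beta\Delta ZT})$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

A queue makes fractional service caching easier to learn when the services share a forwarding latency. For fixed $Z$ and $\beta$, the minimax regret is $T^{2/5}$ for an unrestricted catalog and $T^{1/3}$ for a fixed one, up to a logarithm. Against the popularity cache it is $T^{1/3}$ for every catalog size. With a constant spread in forwarding latencies, Theorem~\ref{thm:spread} shows that a suitably tuned OCR is optimal in the worst case.

The faster rates rely on fractional caching. With integer caches and one service requested per slot at a fixed rate, the cost is linear and the $\Omega(\sqrt T)$ bound of~\cite{bhatt} applies.

Two questions remain open. Our bounds on the effect of a small spread agree in $\beta$, $\Delta$ and $T$ up to a logarithm, but differ by a factor $\sqrt Z$. We also do not know whether the rate $T^{2/5}$ can be reached at the per-slot cost of OCR.

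\end{document}
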